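# Signal by signal limits of stability and instance optimality in compressed sensing

Claude

*Autonomous unpublished manuscript*

**Abstract**

Wojtaszczyk showed that $\ell_1$ minimisation recovers any fixed $x\in\mathbb R^N$ from about $k\ln(eN/k)$ Gaussian measurements, with error bounded by a multiple of the noise level plus the best $k$-term error $\sigma_k(x)$. We determine for every $x$ how far $\sigma_k(x)$ can be lowered, up to a constant factor in the number of measurements. For stable recovery the answer is an explicit tail $\tau_k(x)$ of $x$. One thresholding decoder attains $(1+\varepsilon)\tau_k(x)$. With a sufficiently small fraction of the measurements, no stable scheme beats $(1-\varepsilon)\tau_k(x)$, even if it knows $x$ up to order, signs and a factor 2 in each coordinate. For exact measurements we find the corresponding answer for Gaussian matrices. We also find the optimal error on every approximation class among all random matrices.

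## 1 Introduction

Let $\Phi$ be a random $d\times N$ matrix. We observe $y=\Phi x+r$, where $r$ is unknown noise, and estimate $x$ by $\Delta(y)$. Cohen, Dahmen and DeVore [5] proposed comparing the error with $\sigma_k(x)$, the Euclidean distance from $x$ to the $k$-sparse vectors. Wojtaszczyk [22] proved that for Gaussian $\Phi$, with $d$ of order $k\ln(eN/k)$ and $N$ large compared with $d$, the $\ell_1$ decoder $\Delta_1$ satisfies
$$\|\Delta_1(\Phi x+r)-x\|\le C(\sigma_k(x)+\|r\|)\quad\text{for all } r, \tag{1}$$
with high probability for each fixed $x$. For other matrices and decoders see [6, 10] and [12, Ch. 11].

The number of measurements in (1) cannot be reduced [11, 19]; see also [3, 20]. These lower bounds use specially chosen signals. They leave open whether the right side of (1) can be lowered for the signal actually being measured. Sometimes it can, since fast decay is known to help greedy decoding, support recovery and superposition coding [9, 15, 16]. The closest general result we know is due to Jalal, Karmalkar, Dimakis and Price [13]. They show that posterior sampling is optimal for any known prior, but they lose the logarithm of a signal to noise ratio in the number of measurements. In particular their lower bound says nothing about exact measurements.

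Our aim is to find the best right side for each signal, with no such loss and with a decoder that is told nothing about the signal. Delete the coordinates of $x$ in order of decreasing modulus, for as long as the next one carries more than the fraction $1/k$ of the remaining energy. Stop in any case after $\lfloor k\ln(eN/k)\rfloor$ deletions. Let $\tau_k(x)$ be the norm of what is left. We prove the following.

- With $C(\varepsilon)k\ln(eN/k)$ Gaussian or Bernoulli measurements, a thresholding decoder has error at most $(1+\varepsilon)\tau_k(x)+C\|r\|$ with high probability (Theorem 3.2).
- With $c(\varepsilon,A)k\ln(eN/k)$ measurements, no scheme that amplifies noise by at most $A$ can replace $\tau_k(x)$ by less than $(1-\varepsilon)\tau_k(x)$ on the signals similar to $x$ (Theorem 3.3). "Similar" means equal up to order, signs and a factor 2 in each coordinate. This holds for every $x$ and for all normalised measurement maps, even nonlinear ones.
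- With Gaussian measurements and $N\ge Cd$, $\ell_1$ minimisation improves on (1) for no signal, apart from constants in $k$ and in the error (Proposition 3.5).

The gain can be large. Suppose that the sorted moduli of $x$ are $2^{-j}$ and $C\ln N\le d\le cN$. Then $\ell_1$ minimisation has error at least $2^{-Cd/\ln(eN/d)}$, while the optimal stable error is $2^{-\Theta(d)}$.

In Section 4 we drop stability. Two further quantities appear: $\mu_k(x)=\min_m2^{m/k}\sigma_m(x)$, where $m\le k\ln(eN/k)$, and the value $\nu_k(x)$ of $\sigma_m(x)$ at the minimiser. The optimal errors are as follows, up to constant factors in the error and in $d$.

| Signals to be recovered | Stable recovery | Exact measurements |
|---|---|---|
| all $x'$ with $\sigma_m(x')\le\sigma_m(x)$ for every $m$ | $\sigma_k(x)$ | $\mu_k(x)$ |
| all $x'$ similar to $x$ | $\tau_k(x)$ | $\nu_k(x)$ |

The entry $\sigma_k(x)$ is the classical one. The lower bound $\nu_k(x)$ is proved for Gaussian matrices only, and the other lower bounds hold for all ensembles. All of them rest on the small ball estimates of Section 5.

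## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean norm and $c,C$ for positive absolute constants. The moduli of the coordinates of $x$ in decreasing order are $x_1^*\ge\dots\ge x_N^*$, and $x^*_{N+1}=0$. The set $T_m$ indexes the $m$ largest, with ties broken by index. The vector $x|S$ equals $x$ on $S$ and $0$ elsewhere. We call $x|T_m^c$ the *$m$-tail* of $x$; its norm is $\sigma_m(x)$. Throughout, $1\le k\le N$ is an integer and
$$\Lambda=\ln(eN/k),\qquad \ell=k\Lambda,\qquad n=\lfloor \ell\rfloor .$$
Thus $k\le n\le N$ and $n\ge\ell/2$.

**Definition 2.1.** A vector $w$ is *$\kappa$-flat* if $\|w\|^2\ge\kappa\|w\|_\infty^2$. Let $m(x)$ be the least $m\in\{0,\dots,n\}$ for which the $m$-tail of $x$ is $k$-flat, or $n$ if there is none. Let $m^\circ(x)$ be the least minimiser of $2^{m/k}\sigma_m(x)$ over $0\le m\le n$. We put
$$\tau_k(x)=\sigma_{m(x)}(x),\qquad \nu_k(x)=\sigma_{m^\circ(x)}(x),\qquad \mu_k(x)=2^{m^\circ(x)/k}\nu_k(x).$$

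Deleting $k$ coordinates of a $2k$-flat vector removes at most half of its energy. Hence $\tau_{2k}(x)\le\sqrt2\,\sigma_k(x)$ when $2k\le N$. Also $\nu_k(x)\le\mu_k(x)\le2\sigma_k(x)$.

**Definition 2.2.** The class $\mathcal K(x)$ of signals *similar* to $x$ consists of the signed permutations of the vectors $(\theta_ix_i)$ with $\theta\in[1,2]^N$. The *approximation class* $\mathcal A(x)$ consists of all $x'$ with $\sigma_m(x')\le\sigma_m(x)$ for every $m\ge0$.

Some freedom in the moduli is needed, because one exact measurement identifies every element of a finite set.

A *scheme* is a random pair $(\Phi,\Delta)=(\Phi_\omega,\Delta_\omega)$, where $\Phi:\mathbb R^N\to\mathbb R^d$ and $\Delta:\mathbb R^d\to\mathbb R^N$. All maps are assumed jointly measurable. A Gaussian matrix has independent $N(0,1/d)$ entries, and a Bernoulli matrix has independent symmetric entries $\pm d^{-1/2}$.

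We use the following known facts. For (i) and (ii) see [12, Ch. 9], and for (iii) see [4]. Part (iv) is the dual form of the $\ell_1$ quotient property of [22], in the version of [12, Ch. 11].

**Lemma 2.3.** *Let $\Phi$ be Gaussian and let $V\subset\mathbb R^N$ be a fixed subspace of dimension $D$.*

*(i) For $0<\delta<1$, with probability at least $1-2\cdot9^De^{-c\delta^2d}$,*
$$|\langle\Phi u,\Phi v\rangle-\langle u,v\rangle|\le\delta\|u\|\|v\|\quad\text{for all }u,v\in V. \tag{2}$$
*This also holds for Bernoulli matrices.*

*(ii) The norm of $\Phi$ on $V$ exceeds $1+\sqrt{D/d}+t$ with probability at most $e^{-dt^2/2}$.*

*(iii) If $D\le d/2$ and $0<t\le1/(2e)$, the least singular value of $\Phi$ on $V$ is at most $t$ with probability at most $(2et)^{d/2}$.*

*(iv) If $N\ge2d$, then with probability at least $1-e^{-cd}$ every $w\in\mathbb R^d$ satisfies $\|w\|^2\le Cd\,\|\Phi^Tw\|_\infty^2/\ln(eN/d)$.*

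We also need Fano's inequality and the capacity bound for the Gaussian channel [8]. Their use in sparse recovery follows [19].

**Lemma 2.4.** *(i) Let $X$ be independent of $W$, with $\mathbb P(\|X-z\|\le R)\le e^{-a}$ for all $z$. If some function of $(Y,W)$ is within $R$ of $X$ with probability at least $p$, then $I(X;Y|W)\ge pa-\ln2$.*

*(ii) Let $G\sim N(0,s^2\mathrm{Id})$ be independent of $(V,W)$. Let $P$ be an orthogonal projection of rank at most $d$, determined by $W$. Then*
$$I(V;P(V+G)\,|\,W)\le\frac d2\ln\Big(1+\frac{\mathbb E\|PV\|^2}{ds^2}\Big).$$

## 3 Stability results

We first describe the decoder. It uses iterative hard thresholding [2] with geometrically decreasing thresholds, as in [18]. The number of retained coordinates is not capped at $k$. A second sequence follows the iterates with shrinking steps, which makes a stopping rule unnecessary.

Let $H_t$ set to zero all coordinates of modulus at most $t$. Given $y$, put $R_j=2^{1-j}\|y\|$, $t_j=R_j/(2\sqrt k)$ and $z_0=u_0=0$. For $j\ge1$ let
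$$z_j=H_{t_j}\big(z_{j-1}+\Phi^T(y-\Phi z_{j-1})\big),$$
and let $u_j$ be the point nearest to $z_j$ in the closed ball of radius $12R_j$ about $u_{j-1}$. Define $\Delta_{\rm thr}(y)=\lim u_j$. Each step needs one multiplication by $\Phi$ and one by $\Phi^T$, and
$$\|\Delta_{\rm thr}(y)-u_j\|\le12R_j. \tag{3}$$

**Lemma 3.1.** *Let $0<\delta\le1/32$, $\tau=\tau_k(x)$ and $T=\{i:|x_i|>8\delta\tau/\sqrt k\}$. Suppose that (2) holds on $\operatorname{span}\{x,\ e_i: i\in T\cup F\}$ whenever $|F|\le2k$. Then for every $r$,*
$$\|\Delta_{\rm thr}(\Phi x+r)-x\|\le(1+1000\delta)\tau+500\|r\|.$$

*Proof.* Put $\gamma=\max(32\delta\tau,16\|r\|)$ and $M_j=\max(\tau,R_j)$. By (3) the output has norm at most $12R_0$. If $\|x\|>R_0$, then $\|r\|\ge\|\Phi x\|-\|y\|\ge\|x\|/4$, so the error is at most $52\|r\|$. If $\|x\|\le R_0\le\gamma$, the error is at most $13\gamma$. We may therefore assume $R_0\ge\|x\|$ and $R_0>\gamma$.

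We claim that, as long as $R_j\ge\gamma$, the vector $z_j$ has at most $k$ nonzero coordinates outside $T$ and
$$\|x-z_j\|\le(1+8\delta)M_j+4\|r\|\le 2M_j. \tag{4}$$
This is clear for $j=0$. Assume it for $j-1$ and put $h=x-z_{j-1}$, so that $\|h\|\le4M_j$. Then $z_j=H_{t_j}(x+\zeta)$, where $\zeta=\Phi^T(\Phi h+r)-h$. Testing $\zeta$ against unit vectors and using (2), we get for $|F|\le k$
$$\|\zeta|(T\cup F)\|\le s:=4\delta M_j+2\|r\|\le R_j/4. \tag{5}$$

Let $S$ be the support of $z_j$. Outside $T$ we have $|x_i|\le t_j/2$, so $|\zeta_i|>t_j/2$ on $S\setminus T$. Since $\sqrt k\,t_j/2=R_j/4$, (5) forces $|S\setminus T|<k$.

On $S$ the error $x-z_j$ equals $-\zeta$. If $i\notin S$ and $|x_i|>2t_j$, then $i\in T$ and $|x_i|\le2|\zeta_i|$. Hence
$$\|x-z_j\|\le2s+\sigma_p(x),\qquad p=\#\{i:|x_i|>2t_j\}.$$
If $p\ge m(x)$, then $\sigma_p(x)\le\tau$. Otherwise the $p$-tail is not $k$-flat, so $\sigma_p(x)<\sqrt k\,x^*_{p+1}\le R_j$. This proves (4).

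The bound (4) holds for $u_j$ in the same range of $j$. Indeed, while $R_j\ge\tau/2$ we have $\|z_j-z_{j-1}\|\le6M_j\le12R_j$, so $u_j=z_j$. Afterwards $M_{j-1}=M_j=\tau$, and $u_j$ lies on the segment from $u_{j-1}$ to $z_j$.

If $\gamma=0$, we conclude that $u_j\to x$. Otherwise take the last $j$ with $R_j\ge\gamma$. Then $R_j<2\gamma$, and by (3) the error is at most
$$(1+8\delta)(\tau+2\gamma)+4\|r\|+24\gamma\le(1+1000\delta)\tau+500\|r\|.\qquad\square$$

**Theorem 3.2.** *Let $0<\varepsilon<1$ and $d\ge C\varepsilon^{-4}\ell$, and let $\Phi$ be Gaussian or Bernoulli. For each $x$, with probability at least $1-e^{-c\varepsilon^2d}$,*
$$\|\Delta_{\rm thr}(\Phi x+r)-x\|\le(1+\varepsilon)\tau_k(x)+500\|r\|\quad\text{for all } r\in\mathbb R^d.$$

*Proof.* Take $\delta=\varepsilon/1000$. We have $|T|\le n+k/(64\delta^2)$, also when $\tau=0$. So the subspaces in Lemma 3.1 have dimension at most $C\varepsilon^{-2}\ell$. It suffices to treat sets $F$ that are unions of two $k$-sets, and there are at most $\binom Nk^2\le e^{2\ell}$ of these. Apply Lemma 2.3(i) and a union bound. $\square$

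We now come to the main lower bound. The scheme in it may be designed for the given $x$. It has to succeed only with probability $1/2$, against noise fixed in advance.

**Theorem 3.3.** *Let $x\in\mathbb R^N$, $0<\varepsilon<1$, $A\ge1$ and*
$$d\le\frac{c\,\varepsilon\,\ell}{\ln(2A/\varepsilon)}. \tag{6}$$
*Suppose that a scheme and a number $E\ge0$ satisfy one of the following conditions.*

*(a) The map $\Phi$, which need not be linear, satisfies $\mathbb E\|\Phi(u)-\Phi(v)\|^2\le\|u-v\|^2$ for all $u,v$. For every $x'\in\mathcal K(x)$ and $r\in\mathbb R^d$,*
$$\mathbb P\big(\|\Delta(\Phi(x')+r)-x'\|\le E+A\|r\|\big)\ge1/2.$$

*(b) The map $\Phi$ is linear, with no normalisation. For every $x'\in\mathcal K(x)$ and $r\in\mathbb R^N$,*
$$\mathbb P\big(\|\Delta(\Phi(x'+r))-x'\|\le E+A\|r\|\big)\ge1/2.$$

*Then $E\ge(1-\varepsilon)\tau_k(x)$.*

*Proof.* Assume $\tau=\tau_k(x)>0$. We construct a number $R\ge\tau$, a set $Q$ of coordinates and a random $X\in\mathcal K(x)$. The vector $X-\mathbb EX$ will be supported on $Q$, with covariance a multiple of the identity on $\mathbb R^Q$, and will satisfy
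$$\|X-\mathbb EX\|\le6R,\qquad \sup_z\mathbb P\big(\|X-z\|\le(1-\varepsilon/2)R\big)\le e^{-c_0\varepsilon\ell} \tag{7}$$
for an absolute $c_0>0$. Let $m=m(x)$, let $w$ be the $m$-tail, and put $\kappa=\max(1,k/144)$.

Suppose first that $w$ is $\kappa$-flat. Take $R=\tau$ and $Q=T_m^c$, and obtain $X$ from $x$ by a uniform signed permutation of the coordinates in $Q$. Flatness gives $|Q|\ge\kappa$. We also have $\ln(e|Q|/\kappa)\ge\Lambda/4$. For $m\le N/2$ this follows from $\Lambda-\ln2\ge\Lambda/4$. For $m>N/2$ we have $\Lambda>N/(2k)$, which forces $\Lambda<3$. Thus $\kappa\ln(e|Q|/\kappa)\ge\ell/576$, and Lemma 5.1 gives (7).

Suppose next that $w$ is not $\kappa$-flat. Then $\kappa=k/144$ and $m=n$, so
$$\tau<\sqrt k\,x^*_{n+1}/12\le\sqrt n\,x_n^*/12=:R.$$
Take $Q=T_n$. Increase the moduli of the coordinates in $Q$ by independent amounts, uniform on $[0,x_n^*]$. By Lemma 5.2 each ball of radius $R$ has probability at most $2^{-n}$. So (7) holds again.

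Now assume $E<(1-\varepsilon)\tau$. Let $r$ be a centred isotropic Gaussian vector with $\mathbb E\|r\|^2=(\varepsilon R/(8A))^2$, in $\mathbb R^d$ in case (a) and in $\mathbb R^Q$ in case (b). Take $X,r,\omega$ independent, and let $Y$ be the input of the decoder. With probability at least $15/16$ we have $A\|r\|\le\varepsilon R/2$. So $\Delta(Y)$ is within $(1-\varepsilon/2)R$ of $X$ with probability at least $1/3$. Lemma 2.4(i) gives
$$I(X;Y|\omega)\ge c_0\varepsilon\ell/3-\ln2.$$

On the other hand, Lemma 2.4(ii) gives
$$I(X;Y|\omega)\le\tfrac d2\ln\big(1+(48A/\varepsilon)^2\big).$$
In case (a), use $V=\Phi(X)-\Phi(\mathbb EX)$, for which $\mathbb E\|V\|^2\le36R^2$. In case (b), use $V=X-\mathbb EX$, and let $P$ project $\mathbb R^Q$ onto the orthogonal complement of $\ker\Phi\cap\mathbb R^Q$. Then $Y$ is determined by $\omega$ and $P(V+r)$, and $\mathbb E\|PV\|^2\le36R^2d/|Q|$.

These two bounds contradict (6) when $c$ is small. $\square$

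**Corollary 3.4.** *Let $0<\varepsilon<1$, $A\ge1$ and $\ln N\le d\le c(\varepsilon,A)N$. There are $k$ and $D\le C(\varepsilon,A)d$ with the following property. Let $x$ be any signal, and suppose that some scheme with $d$ measurements satisfies (a) or (b) with the number $E$. Then $\Delta_{\rm thr}$ with $D$ Gaussian measurements recovers $x$ with error at most*
$$\frac{1+\varepsilon}{1-\varepsilon}E+500\|r\|$$
*for all $r$, with probability at least $1-e^{-c\varepsilon^2D}$.*

*Proof.* Choose the least $k$ satisfying (6). It exists because $\ell=N$ for $k=N$. For $k=1$ we have $\ell\le2d$, and increasing $k$ by one at most doubles $\ell$. So $\ell\le C(\varepsilon,A)d$, and Theorems 3.2 and 3.3 apply. $\square$

**Remark 3.1.** Part (b) also limits noiseless estimates whose right side is Lipschitz, as $\sigma_k$ is. Suppose that a linear scheme recovers each $x'$ with error at most $\Psi(x')$ with probability at least $1/2$, and that $\Psi$ is $(A-1)$-Lipschitz. Under (6) we get $\sup_{\mathcal K(x)}\Psi\ge(1-\varepsilon)\tau_k(x)$ for every $x$.

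**Remark 3.2.** Let $v$ have $k$ coordinates equal to $\sigma_k(x)/(2\sqrt k)$ and the others zero. Then $\mathcal K(v)\subset\mathcal A(x)$ and $\tau_k(v)=\sigma_k(x)/2$. So (1) is the best stable estimate on whole approximation classes, and the improvement to $\tau_k$ is invisible at that level.

It remains to see whether $\ell_1$ minimisation itself attains $\tau_k$. The quotient property, which yields (1), also shows that it does not. A related limitation of the Lasso in variable selection appears in [21].

**Proposition 3.5.** *Let $\Phi$ be Gaussian, $N\ge Cd$ and $K=\lceil Cd/\ln(eN/d)\rceil$. For each $x$, with probability at least $1-Ce^{-cd}$, every $z$ that minimises $\|z\|_1$ subject to $\Phi z=y$, for any $y$, satisfies $\|x-z\|\ge\sigma_K(x)/\sqrt2$.*

*Proof.* Apply Lemma 2.3(ii) to the coordinates $T_{\min(id,N)}$, with $t=\sqrt i$, for $i=1,2,\dots$. With the stated probability, the squared norm of $\Phi$ on $\mathbb R^{T_j}$ is at most $9(1+j/d)$ for all $j$, and the conclusion of Lemma 2.3(iv) holds.

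Let $S$ be the support of a minimiser. By duality there is a $w$ with $\|\Phi^Tw\|_\infty\le1$ and $|(\Phi^Tw)_i|=1$ on $S$. Hence
$$|S\cap T_j|\le9(1+j/d)\|w\|^2\le\beta(d+j),\qquad\beta=C'/\ln(eN/d).$$
For $C$ large we have $\beta\le1/2$ and $K\ge2\beta d$, so $|T_j\setminus S|\ge(j-K)_+/2$. Summation by parts gives
$$\|x-z\|^2\ge\sum_j\big((x_j^*)^2-(x_{j+1}^*)^2\big)\,|T_j\setminus S|\ge\sigma_K(x)^2/2.\qquad\square$$

A Lasso solution has least $\ell_1$ norm among the vectors with the same image. The proposition therefore covers the Lasso with any positive parameter.

## 4 Exact measurements

Without noise one can go past a flat tail. For example, if $x$ has $n$ nonzero coordinates of equal modulus, then $\tau_k(x)=\|x\|$ but $\mu_k(x)=\nu_k(x)=0$.

Let $\Delta_{\rm pen}(y)$ be a minimiser of
$$2^{|\operatorname{supp}z|/(2k)}\,\|y-\Phi z\|$$
over all $z$ with at most $n$ nonzero coordinates. This is a complexity penalised decoder in the spirit of [14]. We do not claim that it can be computed efficiently.

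**Theorem 4.1.** *Let $\Phi$ be Gaussian and $d\ge C\ell$. For each $x$, with probability at least $1-e^{-cd}$,*
$$\|\Delta_{\rm pen}(\Phi x)-x\|\le C\nu_k(x)\le C\mu_k(x).$$

*Proof.* Put $T=T_{\min(2n,N)}$, $m=m^\circ(x)$, $\nu=\nu_k(x)$ and $c_1=1/(2e^3)$. We first require that for all $F$ with $|F|\le n$,
$$\|\Phi u\|\ge c_12^{-|F|/(2k)}\|u\|\quad\text{on }\operatorname{span}\{x,\ e_i:i\in T\cup F\}. \tag{8}$$
These spaces have dimension at most $3n+1\le d/2$, and $2^{-d/(4k)}\le k/N$. By Lemma 2.3(iii), (8) fails with probability at most
$$e^{-d}\sum_j\binom Nj(k/N)^j\le e^{k-d}.$$
By Lemma 2.3(ii) we may also assume $\|\Phi(x|T_m^c)\|\le2\nu$.

Let $z$ be the output, $S$ its support, $q=|S\cap T|$ and $\rho=\|x-z\|$. Compare $z$ with $x|T_m$, and use (8) with $F=S\setminus T$. This gives
$$\rho\le(2/c_1)\,2^{(m-q)/(2k)}\nu. \tag{9}$$
If $S\setminus T$ is nonempty, then $|T\setminus S|\ge n\ge|S\setminus T|$. So in all cases $\|x|(S\setminus T)\|\le\|x|S^c\|\le\rho$, and hence $\sigma_q(x)\le\sqrt2\rho$. The definition of $m$ gives $2^{(m-q)/k}\nu\le\sigma_q(x)$. Squaring (9), we obtain $\rho^2\le4\sqrt2\,c_1^{-2}\nu\rho$. $\square$

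Since $\mu_k(x')\le\mu_k(x)$ on $\mathcal A(x)$, the error $C\mu_k(x)$ is attained on that whole class. The next theorem shows that no choice of matrix does better.

**Theorem 4.2.** *Let $d\le c\ell$. For every $x$ and every scheme with linear $\Phi$, there is an $x'\in\mathcal A(x)$ such that*
$$\mathbb P\big(\|\Delta(\Phi x')-x'\|\ge\mu_k(x)/50\big)\ge1/2.$$

We superpose sparse vectors at geometric scales, an idea from [11]. The class may contain only sparse vectors, so we cannot hide them under dense noise. We use noise on a small random set of coordinates instead. A leverage score argument, like the one in [7], shows that this is enough.

*Proof.* Suppose the assertion fails. Then $\mu_k(x)>0$, and by scaling we take $\mu_k(x)=1$. Thus $\mathcal A(x)$ contains every $n$-sparse $x'$ with $\sigma_m(x')\le2^{-m/k}$ for $m\le n$. Note that $\ell\ge1/c$ is large. Put
$$s=\lceil k/4\rceil,\quad J=\lceil\Lambda/8\rceil,\quad b=\lfloor n/2\rfloor,\quad\eta=8^{-J}2^{-\Lambda}/4 .$$
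Then $Js\le13\ell/32+1\le n/2$.

Let $X_0,\dots,X_{J-1}$ be uniform among the vectors with $s$ nonzero coordinates, each equal to $\pm s^{-1/2}$. Let $B$ be a uniform $b$-element set of coordinates, and let $U$ have $N(0,1/b)$ coordinates on $B$ and vanish elsewhere. All these choices are independent of each other and of $\omega$. Define
$$Z_j=\sum_{i=j}^{J-1}8^{j-i}X_i+8^j\eta U\quad(0\le j<J),\qquad Y=\Phi Z_0,\qquad X=(X_0,\dots,X_{J-1}).$$

*The decoder extracts much information.* Suppose $\|U\|\le4$, which has probability at least $15/16$. Then $Z_j$ is $n$-sparse, $\|Z_j-X_j\|\le1/7+1/16$, and for $m\le n$
$$\sigma_m(Z_j)\le\tfrac87\,8^{-\lfloor m/s\rfloor}+2^{-\Lambda}/8\le10\cdot2^{-m/k}.$$
So $Z_j/10\in\mathcal A(x)$. Consequently $10\Delta(\Phi Z_j/10)$ is within $1/2$ of $X_j$ with probability at least $1/3$.

The vector $\Phi Z_j$ is determined by $Y$, $\omega$ and $X_0,\dots,X_{j-1}$. By Lemma 5.1, $X_j$ lies in a given ball of radius $1/2$ with probability at most $e^{-3\ell/64}$. Lemma 2.4(i) and the chain rule give
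$$I(X;Y|\omega,B)\ge J(\ell/64-\ln2)\ge J\ell/100. \tag{10}$$

*The measurements carry little information.* Call an index $i$ *good* if $\Phi e_i=\Phi v_i$ for some $v_i\in\mathbb R^B$ with $\|v_i\|\le1$, and *bad* otherwise. For good $i$ take the $v_i$ of least norm. Indices in $B$ are good.

Fix $\omega$ and a set $B'$ of size $b+1$. Let $\Pi$ be the orthogonal projection of $\mathbb R^{B'}$ onto $\ker\Phi\cap\mathbb R^{B'}$. Since $\operatorname{tr}(\mathrm{Id}-\Pi)\le d$, all but at most $2d$ indices $i\in B'$ have $\Pi_{ii}\ge1/2$. For such an $i$, the vector $e_i-\Pi e_i/\Pi_{ii}$ is supported on $B'\setminus\{i\}$, has image $\Phi e_i$, and has squared norm $1/\Pi_{ii}-1\le1$. So $i$ is good for $B=B'\setminus\{i\}$. Averaging shows that a uniformly random index is bad with probability at most $2d/(b+1)\le\beta:=8d/\ell$.

Let $X^{\rm bad}$ consist of the restrictions of all the $X_j$ to the bad indices. A variable with three values that is nonzero with probability $p$ has entropy at most $p\ln(2e/p)$. By subadditivity and concavity,
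$$H(X^{\rm bad}|\omega,B)\le J\beta k\ln\frac{2eN}{\beta k}\le J\ell\,\beta\ln(2e/\beta). \tag{11}$$

Given $(\omega,B,X^{\rm bad})$, observing $Y$ amounts to observing $\Phi(V+\eta U)$, where
$$V=\sum_j8^{-j}\sum_{i\text{ good}}(X_j)_i\,v_i\in\mathbb R^B.$$
The signs are independent, so $\mathbb E\|V\|^2\le2$. The restriction of $\Phi$ to $\mathbb R^B$ factors through an orthogonal projection of rank at most $d$. Since $\ln(1/\eta)\le10J$, Lemma 2.4(ii) yields
$$I(X;Y|\omega,B,X^{\rm bad})\le\frac d2\ln\Big(1+\frac{2b}{d\eta^2}\Big)\le\frac d2\ln\frac{3\ell}d+10Jd. \tag{12}$$
The left side of (10) is at most the sum of (11) and (12). This sum is less than $J\ell/100$ when $d/\ell$ is small enough, a contradiction. $\square$

For Gaussian matrices the sharper bound $\nu_k$ of Theorem 4.1 is optimal at every signal. The proof uses the energy method from the theory of projections of measures [17]. A qualitative statement of this kind is [1, Proposition 1.4]; here we need constants that do not depend on the dimensions.

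**Theorem 4.3.** *Let $\Phi$ be Gaussian and $d\le\ell/32$. For every $x$ and every decoder there is an $x'\in\mathcal K(x)$ such that*
$$\mathbb P\big(\|\Delta(\Phi x')-x'\|\ge10^{-6}\nu_k(x)\big)\ge1/2.$$

*Proof.* Assume $\nu_k(x)>0$, and take $X$, $x^\circ$ and $R$ from Proposition 5.3, with $X$ independent of $\omega$. The decoder knows $\Phi$, so we may translate and scale to get $x^\circ=0$ and $R=1$. The law $\lambda$ of $X$ is then carried by the ball of radius 2. It gives mass at most $(6t)^{2d}$ to each ball of radius $t$.

Put $\eta=10^{-6}$ and
$$D_\omega=\{u:\ \|\Phi u\|\le4,\ \|\Delta(\Phi u)-u\|\le\eta\}.$$
Fix $\omega$ and a compact set $D\subset D_\omega$. Two points of $D$ with the same image are within $2\eta$ of each other. By compactness, for all small $h$, two points of $D$ whose images are within $h$ are themselves within $3\eta$.

For $h\le1$, partition the ball of radius 4 in $\mathbb R^d$ into at most $(17/h)^d$ Borel sets of diameter at most $h$. The Cauchy–Schwarz inequality gives
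$$\lambda(D)^2\le\liminf_{h\to0}\,(17/h)^d\,(\lambda\otimes\lambda)\{(u,v):\|u-v\|\le3\eta,\ \|\Phi(u-v)\|\le h\},$$
where $h$ runs through $1,1/2,1/3,\dots$. By inner regularity the same bound holds for $\lambda(D_\omega)^2$.

Bounding the Gaussian density by its maximum gives $\mathbb P(\|\Phi u\|\le h)\le(2h/\|u\|)^d$. By Fatou's lemma and integration by parts,
$$\mathbb E\,\lambda(D_\omega)^2\le34^d\iint_{\|u-v\|\le3\eta}\frac{d\lambda(u)\,d\lambda(v)}{\|u-v\|^d}\le34^d\cdot2\cdot6^{2d}(3\eta)^d<\frac1{100}.$$
Also $\mathbb P(\|\Phi X\|>4)\le1/4$. So the decoder is within $\eta$ of $X$ with probability less than $1/4+1/10$. Some value $x'$ of $X$ therefore satisfies the assertion. $\square$

## 5 Small ball estimates

We now prove the estimates used in the lower bounds. The first says that a randomly rearranged flat vector is rarely much closer to a given point than it is to zero.

**Lemma 5.1.** *Let $w\in\mathbb R^M$ be nonzero and $\kappa$-flat, with $\kappa\ge1$. Let $g$ be a uniform signed permutation. For all $z\in\mathbb R^M$ and $0<\varepsilon<1$,*
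$$\mathbb P\big(\|gw-z\|^2\le(1-\varepsilon)\|w\|^2\big)\le\exp\Big(-\frac\varepsilon4\,\kappa\ln\frac{eM}\kappa\Big).$$

*Proof.* Take $\|w\|=1$. Projecting $z$ onto the cube $[-\kappa^{-1/2},\kappa^{-1/2}]^M$ can only bring it closer to $gw$, so we assume that it lies in this cube. Put $s=\frac12\ln(eM/\kappa)$. Since $\kappa\le M$, we have $s\ge1/2$.

For $|u|\le1$ we have $\cosh(su)\le1+u^2(\cosh s-1)$. Averaging over the signs gives
$$\mathbb Ee^{s\kappa\langle gw,z\rangle}\le\mathbb E\prod_i\big(1+\kappa^2(\cosh s-1)\,w_i^2z_{\pi(i)}^2\big),$$
where $\pi$ is a uniform permutation. By Maclaurin's inequality, $\mathbb E\prod_{i\in F}z_{\pi(i)}^2\le(\|z\|^2/M)^{|F|}$ for each set $F$. Expanding the product, we bound the right side by $\exp(\kappa^2(\cosh s-1)\|z\|^2/M)$. Moreover
$$\cosh s-1\le\tfrac s2\sinh s\le\tfrac s2e^{2s-1}=\frac{sM}{2\kappa}.$$
Hence $\mathbb E\exp\big(s\kappa(\langle gw,z\rangle-\|z\|^2/2)\big)\le1$. The event in the lemma is $\langle gw,z\rangle-\|z\|^2/2\ge\varepsilon/2$, so Markov's inequality completes the proof. $\square$

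The second estimate uses the freedom in the moduli, and it holds at arbitrarily small scales.

**Lemma 5.2.** *Let $w$ be nonzero and $\kappa$-flat. Let $X$ have independent coordinates, with $X_i$ uniform on an interval of length at least $|w_i|$ (possibly a point if $w_i=0$). For all $z$ and $t>0$,*
$$\mathbb P(\|X-z\|\le t\|w\|)\le(6t)^\kappa.$$

*Proof.* Let $f(a)=\int_{-1/2}^{1/2}e^{-au^2}du$. Replacing the unit square by the centred disc of area 1 gives
$$f(a)^2\le\frac{1-e^{-a/\pi}}{a/\pi}\le\Big(1+\frac a{2\pi}\Big)^{-1}.$$
Scale so that $\|w\|^2=\kappa$, and hence $|w_i|\le1$. By concavity of the logarithm,
$$\mathbb Ee^{-a(X_i-z_i)^2}\le f(aw_i^2)\le\Big(1+\frac a{2\pi}\Big)^{-w_i^2/2}.$$
The probability is therefore at most $e^{at^2\kappa}(2\pi/a)^{\kappa/2}$. Take $a=1/(2t^2)$ and note that $4\pi e<36$. $\square$

For Theorem 4.3 we need one estimate valid at all scales. Rearrangement supplies it at the coarse scales, and the moduli supply it at the fine ones.

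**Proposition 5.3.** *Let $\ell\ge32$ and $\nu_k(x)>0$. There are $R\ge\nu_k(x)$, a point $x^\circ$ and a random $X\in\mathcal K(x)$ such that $\|X-x^\circ\|\le2R$ and*
$$\mathbb P(\|X-z\|\le tR)\le\min(1,6t)^{\ell/16}\quad\text{for all } z\text{ and } t>0.$$

*Proof.* We use the following clipping operation. Let $j\ge1$ and $\sigma_j(v)>0$. By continuity there is an $a>0$ with $\sum_i\min(v_i^2,a^2)=ja^2$. Let $v^{(j)}$ be the projection of $v$ onto the cube with sides $[-a,a]$. It is $j$-flat. At most $j$ coordinates are changed, so $\|v^{(j)}\|\ge\sigma_j(v)$.

Put $m=m^\circ(x)$ and $p=\lfloor n/2\rfloor\ge\ell/8$. If $m>n/2$, take $w=x^{(p)}$, $R=\|w\|\ge\sigma_m(x)$ and $x^\circ=x$. Let $X_i=x_i+U_iw_i$, with the $U_i$ independent and uniform on $[0,1]$. Lemma 5.2 gives the assertion.

Now let $m\le n/2$. Take $x^\circ=x|T_m$, let $w$ be the $m$-tail, and put $R=\|w\|=\nu_k(x)$. Define $X=x^\circ+g(\theta w)$. Here $\theta$ has independent coordinates uniform on $[1,2]$, and $g$ is an independent uniform signed permutation of the $M=N-m\ge N/2$ coordinates outside $T_m$. By the definition of $m$,
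$$\sigma_j(\theta w)\ge\sigma_j(w)\ge2^{-j/k}R\qquad(0\le j\le p).$$
Fix $z$ and write $F(t)=\mathbb P(\|X-z\|\le tR)$.

Projection onto a cube is a contraction and commutes with $g$. For $1\le j\le p$ we condition on $\theta$ and apply Lemma 5.1 to $(\theta w)^{(j)}$ with $\varepsilon=3/4$. Since $\ln(eM/j)\ge\Lambda-\ln\Lambda\ge\Lambda/2$, we get
$$F(2^{-j/k}/2)\le e^{-3j\Lambda/32}\le(2^{-j/k})^{\ell/8}. \tag{13}$$
This is trivially true for $j=0$ as well.

Let $t\le1/6$, and take the largest $j\in\{0,\dots,p\}$ with $t\le2^{-j/k}/2$. If $j<p$, then $2^{-j/k}<4t$, so (13) gives $F(t)\le(4t)^{\ell/8}$, which suffices.

If $j=p$, put $t_0=2^{-p/k}$. Then (13) gives $F(t)\le t_0^{\ell/8}$. Conditioning on $g$ and applying Lemma 5.2 with $gw^{(p)}$ gives
$$F(t)\le\min(1,6t/t_0)^p\le(6t/t_0)^{\ell/8}.$$
The geometric mean of these two bounds is $(6t)^{\ell/16}$. $\square$

Two questions remain. The proof of Theorem 4.3 uses the Gaussian density, and we have not shown that it extends to arbitrary matrices. For those, our lower bounds require either stability (Theorem 3.3) or the larger class $\mathcal A(x)$ (Theorem 4.2). We also do not know whether a polynomial time decoder can attain $\nu_k$ from Gaussian measurements. By Theorem 3.3, such a decoder could not have a noise constant independent of $N/d$.
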